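# Sparse Dirichlet draws form a basis with condition number $n^{3/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest singular value of an $n\times n$ matrix with independent Dirichlet rows is determined to first order in the exponent for all parameters $O(1/n)$: it is $n^{-3/2+o(1)}$ at parameter $1/n$, and the exponent has phase transitions at $1/n$ and $2/n$.

## 1 Bounds

Write $\mathrm{Dir}(\alpha)$ for the symmetric Dirichlet law on $n$ coordinates, and let $P$ be an $n\times n$ matrix whose rows are independent draws from it. Telgarsky (2013) showed that a draw from $\mathrm{Dir}(1/n)$ typically has only $O(\ln n)$ coordinates above any fixed power of $1/n$. The question here is how close $n$ such sparse vectors come to being linearly dependent. In the theorems, $o(1)$ denotes a term tending to zero in probability.

**Theorem 1.1.** *Suppose $\alpha=1/n$. Then*
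$$\sigma_{\min}(P)=n^{-3/2+o(1)}\qquad\text{and}\qquad \frac{\sigma_{\max}(P)}{\sigma_{\min}(P)}=n^{3/2+o(1)}.$$

A typical entry of $P$ is exponentially small in $n$, so even a polynomial bound is not evident. Varying the parameter shows where the exponent comes from, and that $1/n$ is a critical value.

**Theorem 1.2.** *Suppose $\alpha=\alpha_n>0$ and $\theta:=n\alpha$ is bounded above. Then $\sigma_{\min}(P)=n^{-(1+o(1))\kappa(\theta)}$, where*
$$\kappa(\theta):=\max\left\{\frac12,\frac1\theta\right\}+\max\left\{\frac12,\frac1{2\theta}\right\}=\begin{cases}3/(2\theta)&\theta\le1,\\ 1/2+1/\theta&1\le\theta\le2,\\ 1&\theta\ge2.\end{cases}$$

Here $\theta$ may tend to zero. For instance, $\alpha=1/n^2$ gives $\sigma_{\min}(P)=\exp(-(3/2+o(1))\,n\ln n)$.

Sparsity creates two obstructions to invertibility. Some coordinate has size at most about $n^{-1/\theta}$ in every draw, and some two draws are both within about $n^{-1/(2\theta)}$ of the same vertex of the simplex. Although these occur in unrelated parts of the matrix, their effects multiply. Each is replaced by $n^{-1/2}$ once it is weaker than that.

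The proof also describes the normal vector to $n-1$ draws. For fixed $\theta$, most of its coordinates have the same order of magnitude, unlike those of the draws themselves.

**Theorem 1.3.** *Suppose $\theta=n\alpha$ is bounded above, and let $u$ be a unit vector orthogonal to $n-1$ independent draws from $\mathrm{Dir}(\alpha)$. Then $\theta\ln|u_1/u_2|$ is tight, and*
$$|u_1|=n^{-(1+o(1))\max\{1/2,\,1/\theta\}},\qquad \frac{\|u\|_\infty}{|u_1|}=n^{(1+o(1))/\theta}.$$

(For fixed $\theta$, therefore, $\|u\|_\infty$ decays polynomially exactly when $\theta>2$.)

The matrix $P$ with $\alpha=1$ was introduced by Chafaï (2010). For row-normalized matrices whose weights have a fixed bounded density, Bordenave et al. (2012, 2017) gave inverse-polynomial lower bounds on the smallest singular value after a shift by a multiple of the identity, without identifying the exponent. The second of these papers treats heavy-tailed weights, and is the closest model to this one. Sharp exponents are known for Bernoulli matrices down to about $\ln n$ nonzero entries per row (Basak and Rudelson, 2021) and for i.i.d. Lévy matrices (Louvaris, 2022). These results do not cover $P$, where the $O(\ln n)$ relevant entries of a row are spread over polynomially different scales. I know of no earlier polynomial lower bound on $\sigma_{\min}(P)$ for $\alpha=1/n$.

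## 2 Proofs

Throughout, $\theta=n\alpha\le\bar\theta$, $n$ is large, and
$$\Lambda:=n^{1/\theta}\ge n^{1/\bar\theta}.$$
Constants $C,c>0$ may depend on $\bar\theta$ and on other fixed parameters, but not on $n$ or $\alpha$. "Whp" means with probability tending to one. Unmarked norms are Euclidean or operator norms. A *Gamma* vector or matrix has i.i.d. $\mathrm{Gamma}(\alpha)$ entries.

Call a sequence of random variables $\xi$ *moderate* if $\theta\ln|\xi|$ is tight. Products and ratios of moderate variables are moderate. A moderate variable satisfies $\Lambda^{-\epsilon}\le|\xi|\le\Lambda^\epsilon$ whp for each fixed $\epsilon>0$. All three theorems rest on the next lemma.

**Lemma 2.1.** *Let $A$ be an $n\times n$ Gamma matrix and $M:=A^{-1}$. Then $M_{11}$ is moderate.*

All entries of $M$ have the same law. Since the sequence $\alpha_n$ is arbitrary, this and similar statements also apply in dimension $n-r$, for fixed $r$, with the same $\alpha$. As in Telgarsky (2013), the link with $P$ is the Gamma representation.

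**Lemma 2.2** (Devroye, 1986, Theorem XI.4.1). *If $G$ is a Gamma vector of length $n'$ with sum $S$, then $G/S$ is symmetric Dirichlet with parameter $\alpha$, $S\sim\mathrm{Gamma}(n'\alpha)$, and the two are independent.*

Let $S_i$ be the row sums of $A$ and take $P_{ij}=A_{ij}/S_i$, so that $(P^{-1})_{ji}=M_{ji}S_i$. Integrating the Gamma density gives, for fixed $r\geq0$,
$$c\,s^{(n-r)\alpha}\le\Pr[\mathrm{Gamma}((n-r)\alpha)\le s]\le Cs^{(n-r)\alpha}\qquad(0<s\le1).\tag{1}$$
These variables also have bounded means, so they are moderate.

All minors of $A$ are nonzero almost surely. Let $M^{ij}$ be the inverse of $A$ with row $i$ and column $j$ deleted, keeping the original indices. Let $f$ and $g$ be the deleted row and column, each without $A_{ij}$. Block inversion gives, for $k\ne j$ and $l\ne i$,
$$M^{ij}_{kl}=M_{kl}-\frac{M_{ki}M_{jl}}{M_{ji}},\qquad M_{ki}=-M_{ji}(M^{ij}g)_k,\qquad \frac1{M_{ji}}=A_{ij}-f^\top M^{ij}g.\tag{2}$$
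Here $M^{ij},f,g,A_{ij}$ are independent.

To separate the size of an entry from its finer randomness, define the rounding $\hat y:=\min\{1,2^{\lfloor\log_2y\rfloor}\}$. For $Y\sim\mathrm{Gamma}(\alpha)$ with $\alpha\le1$,
$$\text{given }\hat Y,\text{ the density of }Y\text{ is at most }2e/\hat Y,\tag{3}$$
$$\Pr[\hat Y<s]\le\min\{1,4s\}^\alpha\qquad(s>0).\tag{4}$$
For (3), note that $y^{\alpha-1}e^{-y}$ is decreasing and varies by a factor at most $2e$ on $[h,2h]$ when $h\le1$. For (4), use $\Pr[Y<2s]\le(2s)^\alpha/\Gamma(1+\alpha)$ and $\Gamma(1+\alpha)\ge e^{\alpha\Gamma'(1)}\ge2^{-\alpha}$.

Vectors of length at most $n$ will be measured by
$$\Psi(x):=\alpha\sum_j\ln(1+|x_j|).$$
This function is subadditive and increasing in each $|x_j|$. For $t\ge1$ it satisfies $\Psi(tx)\le t\Psi(x)$ and $\Psi(tx)\le\Psi(x)+\theta\ln t$. Three lemmas prepare the proof of Lemma 2.1.

**Lemma 2.3.** *Let $x\neq0$ be fixed, and let $G$ be a Gamma vector of the same length. Then*

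(a) $\Pr[|\langle G,x\rangle|\ge1]\le2\Psi(x)$;

(b) $\Pr[\max_j|x_j|\hat G_j<1]\le5^\theta e^{-\Psi(x)}$;

(c) $\mathbb E\,\Psi(x/\langle G,x\rangle)^2\le C$.

*Proof.* Since $\mathbb E\exp(-\sum_jG_j|x_j|)=e^{-\Psi(x)}$, Markov's inequality bounds the probability in (a) by $(1-e^{-\Psi(x)})/(1-e^{-1})\le2\Psi(x)$. Part (b) follows from (4) and $\min\{1,4/t\}\le5/(1+t)$.

For (c), put $h:=\max_j|x_j|\hat G_j$. Given $s>0$, choose $t$ with $\Psi(x/t)=s$. By (b),
$$\Pr[\Psi(x/h)>s]=\Pr[h<t]\le5^\theta e^{-s}.$$
Applying (3) to a coordinate attaining $h$ gives $\Pr[|\langle G,x\rangle|\le e^{-s}h]\le Ce^{-s}$. Both terms on the right of
$$\Psi(x/\langle G,x\rangle)\le\Psi(x/h)+\theta\ln_+\big(h/|\langle G,x\rangle|\big)$$
thus have bounded second moments. ∎

Column $i$ of $M$ equals $x/\langle A_{i\cdot},x\rangle$, where $x$ is normal to the other rows of $A$. By (c) and transposition,
$$\mathbb E\,\Psi(M_{\cdot i})^2\le C,\qquad\mathbb E\,\Psi(M_{j\cdot})^2\le C.\tag{5}$$
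This bounds the entries of $M$ from above. To bound them from below, one must rule out that $\Psi(M_{\cdot i})$ is carried by a small fraction of enormous entries.

Call an $(n-1)\times(n-1)$ matrix $N$ *$(\gamma,\delta)$-spread* if, for every set $U$ of at most $\delta n$ row indices, at least $n/4$ columns $l$ satisfy $\Psi(N_{U^c,l})\ge\gamma$.

**Lemma 2.4.** *For each $\eta>0$ there are $\gamma,\delta>0$ such that, with probability at least $1-\eta$, all $n^2$ matrices $M^{ij}$ are $(\gamma,\delta)$-spread and $\Psi(M_{\cdot1})>4\gamma$.*

*Proof.* Call a pair $l\ne l'$ good if $\Psi(\lambda M_{\cdot l}+\lambda'M_{\cdot l'})>4\gamma$ whenever $|\lambda|+|\lambda'|=1$. Condition on the rows of $A$ other than $l,l'$, and let $V$ be the plane orthogonal to them. The set $\mathcal K:=\{x\in V:\Psi(x)\le4\gamma\}$ is a compact neighborhood of zero in $V$. As in Auerbach's lemma, choose $x^1,x^2\in\mathcal K$ spanning a parallelogram of maximal area. By Cramer's rule, every point of $\mathcal K$ is a combination of $x^1,x^2$ with coefficients in $[-1,1]$.

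The inner products of $\lambda M_{\cdot l}+\lambda'M_{\cdot l'}\in V$ with rows $l,l'$ of $A$ are $\lambda,\lambda'$. So if the pair is not good, one of the four inner products of these rows with $x^1,x^2$ has modulus at least $1/4$. By Lemma 2.3(a), this has probability at most $128\gamma$.

Take $\gamma$ small and $K$ large. By Markov's inequality and (5), the following hold together with probability at least $1-\eta$:

- the pair $\{1,2\}$ is good, so that $\Psi(M_{\cdot1})>4\gamma$;
- at least nine tenths of the pairs $\{1,2\},\{3,4\},\ldots$ are good;
- $\sum_k\Psi(M_{k\cdot})^2\le Kn$.

Assume these, and choose $\delta$ with $\sqrt{\delta K}\le\gamma/10$. Fix $i,j$ and $U\subseteq[n]\setminus\{j\}$ with $|U|\le\delta n$. By Cauchy–Schwarz,
$$\sum_l\Psi(M_{U,l})=\sum_{k\in U}\Psi(M_{k\cdot})\le\gamma n/10.$$
Hence at least $0.9\lfloor n/2\rfloor-n/10-1\ge n/4$ of the listed pairs are good, avoid $i$, and satisfy $\Psi(M_{U,l})\le\gamma$ and $\Psi(M_{U,l'})\le\gamma$.

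For such a pair, choose $|\lambda|+|\lambda'|=1$ so that $z:=\lambda M_{\cdot l}+\lambda'M_{\cdot l'}$ has $z_j=0$. By (2), the other coordinates of $z$ are those of $\lambda M^{ij}_{\cdot l}+\lambda'M^{ij}_{\cdot l'}$. Therefore
$$\Psi(M^{ij}_{U^c,l})+\Psi(M^{ij}_{U^c,l'})\ge\Psi(z)-\Psi(z_U)>2\gamma,$$
and the pair supplies a column of the required kind. ∎

**Lemma 2.5.** *Let $N$ be $(\gamma,\delta)$-spread, let $x\in\mathbb R$, and let $f,g$ be independent Gamma vectors. Then, with constants depending only on $\gamma,\delta,\bar\theta$,*
$$\Pr\big[|x-f^\top Ng|\le e^{-5t}\big]\le Ce^{-c\theta t}\qquad(t\ge0).$$

*Proof.* Since $\theta$ is bounded, it suffices to treat $t$ larger than a constant. Put $h:=\max_{k,l}\hat f_k|N_{kl}|\hat g_l$. Condition on $\hat f,\hat g$ and let $(k,l)$ attain the maximum. Applying (3) to $g_l$ and then to $f_k$ shows that, except with probability $Ce^{-t}$,
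$$|x-f^\top Ng|>e^{-t}\hat f_k|(Ng)_k|\ge e^{-2t}h.$$
As $e^{-t}\le e^{-\theta t/\bar\theta}$, it remains to bound $\Pr[h<e^{-3t}]$.

By (4), $\Pr[\hat g_l\ge e^{-t}]\ge1-e^{-\alpha t/2}$. So, independently of $f$, the set $\{l:\hat g_l\ge e^{-t}\}$ can be coupled to contain $l_1,\ldots,l_\nu$, where the $l_s$ are i.i.d. uniform column indices and $\nu$ is an independent Poisson variable of mean $(n-1)\alpha t/2$. Define $y^0:=0$ and
$$y^s_k:=\max_{r\le s}|N_{kl_r}|,\qquad U_s:=\{k:y^s_k\ge e^{-t}\}.$$
Call step $s+1$ a success if $|U_s|>\delta n$ or $\Psi(N_{U_s^c,l_{s+1}})\ge\gamma$. Given the earlier steps, a success has probability at least $1/4$. The number $J$ of successes in $\nu$ steps thus stochastically dominates a Poisson variable of mean $\theta t/9$.

If $|U_\nu|>\delta n$, then $\Psi(e^{2t}y^\nu)\ge\delta\theta t$. Otherwise each success raises the nondecreasing quantity $\Psi(y^s_{U_s})$ by at least $\gamma-\theta e^{-t}\ge\gamma/2$. In both cases,
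$$\Psi(e^{2t}y^\nu)\ge\min\{\delta\theta t,\ \gamma J/2\}.$$
Since $e^{3t}h\ge\max_k\hat f_k\,e^{2t}y^\nu_k$, Lemma 2.3(b) applied to $f$ yields
$$\Pr[h<e^{-3t}]\le5^\theta\Big(e^{-\delta\theta t}+\exp\big(-(1-e^{-\gamma/2})\theta t/9\big)\Big).\qquad∎$$

*Proof of Lemma 2.1.* Put $\xi_j:=\theta\ln(1+|M_{j1}|)$, so that $\Psi(M_{\cdot1})$ is the average of the $\xi_j$. By (5), $\mathbb E\xi_1\le C$, so $\theta\ln_+|M_{11}|$ is tight.

For the other tail, fix $\eta>0$ and let $\mathcal E$ be the event of Lemma 2.4. By (2) and Lemma 2.5, applied conditionally on $M^{1j}$,
$$\Pr[\mathcal E,\ \theta\ln|M_{j1}|\ge s]\le\Pr[M^{1j}\text{ is spread},\ \theta\ln|M_{j1}|\ge s]\le Ce^{-cs}\qquad(s\ge0).$$
So there is a constant $H$ with $\mathbb E[\xi_j\mathbf 1_{\{\xi_j>H\}}\mathbf 1_{\mathcal E}]\le\eta\gamma$ for every $j$. By Markov's inequality, with probability at least $1-2\eta$,
$$\frac1n\sum_j\xi_j\mathbf 1_{\{\xi_j\le H\}}\ge3\gamma.$$
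In that case at least $2\gamma n/H$ indices have $\xi_j\ge\gamma$, and hence $|M_{j1}|\ge\gamma/\bar\theta$. Thus for some $\zeta=\zeta(\eta)>0$,
$$\Pr\Big[\big|\{j:|M_{j1}|\ge\zeta\}\big|\ge\zeta n\Big]\ge1-2\eta.\tag{6}$$

Next let $G$ be an independent Gamma vector and $R:=1/\langle G,M_{\cdot1}\rangle$. On the event in (6),
$$\zeta\theta\ln(1+\zeta|R|)\le\Psi(RM_{\cdot1}),$$
and the right side is tight by Lemma 2.3(c). Since $\eta$ is arbitrary, $\theta\ln_+|R|$ is tight.

By Cramer's rule, $R$ is up to sign the ratio of two distinct maximal minors of an $(n+1)\times n$ Gamma matrix. Likewise $M_{21}/M_{11}$ is such a ratio for an $(n-1)\times n$ Gamma matrix. The preceding conclusion in dimension $n-1$ therefore shows that $\theta\ln_+|M_{21}/M_{11}|$ is tight. Finally, (6) and Markov's inequality give, for $s>0$,
$$\Pr\big[|M_{11}|\le\zeta e^{-s/\theta}\big]\le2\eta+\zeta^{-1}\Pr\big[|M_{21}/M_{11}|\ge e^{s/\theta}\big],$$
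which is at most $3\eta$ when $s$ is a large enough constant. ∎

Two more lemmas pass from a typical entry of $M$ to all entries. Fix $\epsilon\in(0,1/100)$ and set
$$d:=1+\lceil4\bar\theta/\epsilon\rceil,\qquad m:=\left\lfloor\frac{\epsilon\ln n}{\ln(2/\epsilon)}\right\rfloor.$$
Let $1/a_j$ and $1/b_i$ be the $m$th largest rounded entries of column $j$ and row $i$ of $A$, so $a_j,b_i\geq1$.

By (4), a rounded entry stochastically dominates $\frac14e^{-E/\alpha}$, with $E$ standard exponential. The gaps between the order statistics of $n$ standard exponentials are independent exponentials of rates $n,n-1,\ldots$. Consequently, for $0<p\le(1-\epsilon)\theta$,
$$\mathbb Ea_j^p=\mathbb Eb_i^p\le4^p\prod_{s=0}^{m-1}\left(1-\frac p{(n-s)\alpha}\right)^{-1}\le C(2/\epsilon)^m\le Cn^\epsilon.\tag{7}$$
The final bound also holds if one specified entry of the row or column is ignored. Apply Markov's inequality to $\sum_ja_j^p$, with $p=(1-\epsilon)\theta$ and with $p=(1-\epsilon)\min\{\theta,2\}$. This gives whp
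$$\|a\|_\infty\le\Lambda^{1+4\epsilon},\qquad\|a\|\le\max\{\sqrt n,\Lambda\}^{1+4\epsilon}.\tag{8}$$

Let $\delta_0>0$ be a small constant. Call a matrix with $d$ rows and $n-1$ or $n$ columns *rich* if all but a fraction $\delta_0$ of its $d\times d$ submatrices have at least $d-1$ singular values of size at least $\Lambda^{-\epsilon}$.

**Lemma 2.6.** *If $\delta_0$ is small enough in terms of $\epsilon$ and $\bar\theta$, the following hold.*

(a) *Let $W$ be a fixed rich matrix, and let $G$ be a Gamma vector whose $(m-1)$st largest rounded entry is $h$. Then $\Pr[\|WG\|\le\Lambda^{-2\epsilon}h]\le n^{-3}$.*

(b) *Whp, every matrix obtained from $M_{[d],\cdot}$ or $(M_{\cdot,[d]})^\top$ by adding a matrix of rank at most one and deleting at most one column is rich.*

*Proof.* (a) Sort the indices by decreasing $\hat G_l$, breaking ties at random; the resulting permutation is uniform. Cut the first $m-1$ indices into $\lfloor(m-1)/d\rfloor\ge c\ln n$ blocks of size $d$. Given the earlier blocks, each block selects one of the exceptional submatrices of $W$ with probability at most $2\delta_0$. For small $\delta_0$, the chance that all blocks do so is at most $n^{-4}$.

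Otherwise, condition on $\hat G$ and the ordering, and take the first block that is not exceptional. By Cauchy–Binet, its submatrix has a minor of order $d-1$ with modulus at least $\Lambda^{-\epsilon(d-1)}/d$. Condition also on the coordinates of $G$ outside the columns of this minor. By (3), the $d-1$ coordinates of $WG$ in the rows of the minor have joint density at most $d(2e\Lambda^\epsilon/h)^{d-1}$. They all have modulus at most $\Lambda^{-2\epsilon}h$ with probability at most $C\Lambda^{-\epsilon(d-1)}\le Cn^{-4}$.

(b) The inverse of a fixed $d\times d$ submatrix of $M$ is a Schur complement in $A$. By (2), each of its entries is distributed as $1/M_{11}$ in dimension $n-d+1$. By Lemma 2.1, all singular values of the submatrix are whp at least $\Lambda^{-\epsilon}$. By Markov's inequality, whp this holds for all but a fraction $\delta_0/2$ of the $d\times d$ submatrices of each of the two matrices. After a rank-one perturbation, each such submatrix still has $d-1$ singular values of at least this size. Deleting a column removes only a fraction $d/n$ of the submatrices. ∎

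**Lemma 2.7.** *Whp, for all $i,j$,*
$$|M_{ji}|\le\Lambda^{2\epsilon}a_j\|M_{[d],i}\|,\qquad|M_{ji}|\le\Lambda^{2\epsilon}b_i\|M_{j,[d]}\|.\tag{9}$$
*Moreover, whp*
$$\|M_{\cdot1}\|_\infty\ge\Lambda^{1-2\epsilon},\qquad\|M_{\cdot1}\|\ge\Lambda^{-2\epsilon}\max\{\sqrt n,\Lambda\}.\tag{10}$$

*Proof.* The first bound in (9) is trivial for $j\le d$. For $j>d$, put $W:=M^{ij}_{[d],\cdot}$. By (2), $\|M_{[d],i}\|=|M_{ji}|\,\|Wg\|$, where $g$ is independent of $W$. The $(m-1)$st largest rounded entry of $g$ is at least $1/a_j$. By Lemma 2.6(a), the event that $W$ is rich and the bound fails has probability at most $n^{-3}$. By (2) and Lemma 2.6(b), whp all these matrices $W$ are rich simultaneously. A union bound proves the first part of (9), and transposition gives the second.

For (10), let $T_j$ be the column sums of $A$, fix $L\ge1$, and put $\tau:=(L/n)^{1/\theta}$. By (1), $\Pr[T_j\le\tau]$ is of order $L/n$. So some $T_j\le\tau$ except with probability $e^{-cL}$, where $c$ does not depend on $L$.

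The variable $T_jM_{j1}$ is moderate. It is unchanged when column $j$ is rescaled, so it is independent of $T_j$ by Lemma 2.2. Hence
$$\Pr\big[\exists j:\ T_j\le\tau,\ |T_jM_{j1}|<\Lambda^{-\epsilon}\big]\le CL\Pr\big[|T_1M_{11}|<\Lambda^{-\epsilon}\big]\to0.$$
Outside these two events, $\|M_{\cdot1}\|_\infty\ge\Lambda^{-\epsilon}/\tau\ge\Lambda^{1-2\epsilon}$. As $L$ is arbitrary, this holds whp. Also, by Lemma 2.1 and Markov's inequality, whp at least half the entries of $M_{\cdot1}$ have modulus at least $\Lambda^{-\epsilon}$. Together these give (10). ∎

*Proof of Theorem 1.2.* Since $\sigma_{\min}(P)=1/\|P^{-1}\|$, it suffices to bound $\|P^{-1}\|$. There is one upper bound and there are two lower bounds. Note that $\kappa(\theta)\ge\max\{1,1/\theta\}$, so a factor $n^{\epsilon}$ or $\Lambda^{\epsilon}$ changes the exponent by at most $\epsilon\kappa(\theta)$.

*Upper bound.* Bounding the operator norm by the Frobenius norm and using (9), whp
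$$\|P^{-1}\|^2\le\sum_{i,j}M_{ji}^2S_i^2\le\Lambda^{4\epsilon}\|a\|^2\sum_{j\le d}\sum_iM_{ji}^2S_i^2.\tag{11}$$

The row sums are handled by the sparsity argument of Telgarsky (2013). By (4), whp every row has an entry of size at least $\Lambda^{-2}/4$. The number of entries in a row exceeding $\Lambda^{-2}/(8n)$ is binomial, with mean at most $C\ln n$ by Lemma 2.3(a). By a Chernoff bound, whp it is at most $C\ln n$ in every row. These entries carry at least half of the row sum, so by Cauchy–Schwarz
$$S_i^2\le C\ln n\sum_lA_{il}^2\qquad\text{for all }i.\tag{12}$$

Fix $j\le d$. By (9) and Lemma 2.1, whp $|M_{ji}|\le\Lambda^{3\epsilon}b_i$ for all $i$. Expanding the identity $\|M_{j\cdot}A\|^2=1$ gives
$$\sum_{i,l}M_{ji}^2A_{il}^2=1-\sum_l\sum_{i\ne i'}M_{ji}M_{ji'}A_{il}A_{i'l}\le1+\Lambda^{6\epsilon}F,\qquad F:=\sum_l\sum_{i\ne i'}(b_iA_{il})(b_{i'}A_{i'l}).\tag{13}$$
Each term of $F$ involves two independent rows, which is what produces the exponent $1/(2\theta)$.

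Put $q:=(1-\epsilon)\min\{\theta,1\}$. Then
$$\mathbb EA_{il}^q=\frac{\Gamma(\alpha+q)}{\Gamma(\alpha)}\le\frac{C\alpha}q\le\frac Cn.$$
Ignoring $A_{il}$ in the definition of $b_i$ can only increase $b_i$, and makes it independent of $A_{il}$. So (7) gives $\mathbb E(b_iA_{il})^q\le Cn^{\epsilon-1}$. Since $q\le1$,
$$\mathbb EF^q\le n^3\,(Cn^{\epsilon-1})^2\le Cn^{1+2\epsilon},$$
and whp $F\le n^{(1+3\epsilon)/q}$. Combining this with (8) and (11)–(13), whp
$$\|P^{-1}\|\le C\sqrt{\ln n}\;\Lambda^{5\epsilon}\max\{\sqrt n,\Lambda\}^{1+4\epsilon}\,n^{(1+3\epsilon)/(2q)}\le n^{(1+11\epsilon)\kappa(\theta)}.\tag{14}$$

*First lower bound.* Following Rudelson and Vershynin (2008), test the inverse on a normal vector. Put $v:=M_{\cdot n}$ and $w:=v^\top P^{-1}/\|v\|^2$, so that $\|P^{-1}\|\ge\|v\|\,\|w\|$. For $i\le d$, the projection of $M_{\cdot i}$ onto $v^\perp$ is
$$z^i:=M_{\cdot i}-(w_i/S_i)\,v.$$
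It lies in the span of the first $n-1$ rows of $A$ and has prescribed inner products with them, so it is determined by those rows. Also $\langle A_{n\cdot},z^i\rangle=-w_i/S_i$.

The matrix with rows $z^1,\ldots,z^d$ is thus independent of $A_{n\cdot}$, and it is whp rich by Lemma 2.6(b). Lemma 2.6(a) gives $\|(w_i/S_i)_{i\le d}\|\ge\Lambda^{-2\epsilon}/b_n$ whp. The $S_i$ are moderate, and whp $b_n\le\Lambda^{3\epsilon}$ by (7). Hence $\|w_{[d]}\|\ge\Lambda^{-6\epsilon}$ whp.

The variables $w_1,\ldots,w_{n-1}$ are exchangeable. By Markov's inequality, whp the same bound holds for half of $\lfloor(n-1)/d\rfloor$ disjoint blocks, so $\|w\|\ge\sqrt n\,\Lambda^{-7\epsilon}$. With (10) applied to $v$, whp
$$\|P^{-1}\|\ge\Lambda^{-9\epsilon}\sqrt n\,\max\{\sqrt n,\Lambda\}.\tag{15}$$

*Second lower bound.* Fix $L\ge1$; the constants below do not depend on it. Put
$$\beta:=e^{-1/\theta},\qquad\rho:=(L/\sqrt n)^{1/\theta},\qquad\tau:=(L/n)^{1/\theta}.$$
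The probability $\Pr[A_{11}\ge\beta]$ is of order $1/n$. The upper bound follows from Lemma 2.3(a), and the lower bound from integrating the density over $[\beta,1]$. Call $(i,i',l,j)$, with $i\ne i'$ and $l\ne j$, a *defect* if:

- $A_{il}\ge\beta$ and $A_{i'l}\ge\beta$;
- rows $i$ and $i'$ each have sum at most $\rho$ outside columns $l,j$;
- column $j$ has sum at most $\tau$ outside rows $i,i'$.

To see that defects exist, say that row $i$ points at $l$ if $A_{il}\ge\beta$ and its other entries sum to at most $\rho$. By (1), this has probability at least $cLn^{-3/2}$. Since $\rho<\beta$, a row points at no more than one column. So whp at least $cL\sqrt n$ rows point somewhere, and their targets are independent and uniform. By the birthday bound, two share a target $l$, except with probability $e^{-cL^2}+o(1)$. Except with probability $e^{-cL}$, some column $j$ has sum at most $\tau<\beta$, and then $j\ne l$. Together these form a defect.

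Now consider the quadruple $(1,2,1,2)$. For $i,j\in\{1,2\}$, put $\rho_i:=\sum_{s>2}A_{is}$ and $\tau_j:=\sum_{s>2}A_{sj}$. The Schur complement $Z:=(M_{[2],[2]})^{-1}$ has entries
$$Z_{ij}=A_{ij}-\rho_i\tau_jQ_{ij},$$
where $Q$ depends only on the lower right $(n-2)\times(n-2)$ block of $A$ and the normalized rows and columns bordering it. By Lemma 2.2, $Q$ and the eight variables $A_{ij},\rho_i,\tau_j$ are mutually independent. Whether the quadruple is a defect depends only on $A_{11},A_{21},\rho_1,\rho_2,\tau_2$, and by (1) it is one with probability at most $CL^3n^{-4}$.

This event is independent of the event
$$\max_{i,j}|Q_{ij}|\le\Lambda^\epsilon,\qquad\tau_1\le\Lambda^\epsilon,\qquad\max\{A_{12},A_{22}\}\le\rho\tau.\tag{16}$$
Moreover (16) holds whp. Indeed, $Z_{ij}$ is moderate by (2) and Lemma 2.1 in dimension $n-1$, the variables $\rho_i,\tau_j$ are moderate, and $A_{ij}\le1$ whp. Also $\Pr[A_{12}>\rho\tau]\le C\ln(n)/n$ by Lemma 2.3(a). A union bound over fewer than $n^4$ quadruples shows that whp every defect satisfies its version of (16).

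For a defect satisfying (16),
$$|Z_{i1}-A_{i1}|\le\rho\Lambda^{2\epsilon}\le\beta/2,\qquad|Z_{i2}|\le2\rho\tau\Lambda^\epsilon\qquad(i=1,2).$$
Since $(P^{-1})_{21}=-S_1Z_{21}/\det Z$ and $S_1\ge A_{11}$,
$$\frac1{|(P^{-1})_{21}|}\le\frac1{A_{11}}\left(|Z_{12}|+\frac{|Z_{11}Z_{22}|}{|Z_{21}|}\right)\le\frac{8\rho\tau\Lambda^\epsilon}\beta\le\Lambda^{-3/2+2\epsilon}.$$
As $L$ is arbitrary, whp
$$\|P^{-1}\|\ge\Lambda^{3/2-2\epsilon}.\tag{17}$$

Finally, $n^{\kappa(\theta)}=\max\{n,\ \sqrt n\,\Lambda,\ \Lambda^{3/2}\}$. Since $\epsilon$ is arbitrary, (14), (15) and (17) prove the theorem. ∎

*Proof of Theorem 1.1.* Take $\theta=1$ in Theorem 1.2. As $P$ is stochastic, $\sigma_{\max}(P)^2$ lies between $1$ and the largest column sum of $P$. Each column sum has mean $1$ and is a sum of independent $[0,1]$-valued variables. By a Chernoff bound, whp all are at most $C\ln n$. ∎

*Proof of Theorem 1.3.* Take the draws to be rows $2,\ldots,n$ of $P$, so that $u=\pm M_{\cdot1}/\|M_{\cdot1}\|$. By Lemma 2.1, $M_{11}$ and $u_1/u_2=M_{11}/M_{21}$ are moderate. By (9) and Lemma 2.1, whp $|M_{j1}|\le\Lambda^{3\epsilon}a_j$ for all $j$. Since $\epsilon$ is arbitrary, (8) and (10) give
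$$\|M_{\cdot1}\|_\infty=\Lambda^{1+o(1)},\qquad\|M_{\cdot1}\|=\max\{\sqrt n,\Lambda\}^{1+o(1)}.$$
Dividing by $|M_{11}|=\Lambda^{o(1)}$ gives both estimates. ∎
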